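# Additive Approximation Thresholds for the Profit of Online Social Network Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Online Social Network (OSN) provider that runs a viral marketing campaign earns a benefit and pays a cost for every activated user. Tang, Tang and Yuan posed the problem of choosing seeds to maximize the difference, and gave heuristics without worst-case guarantees. We study the smallest additive loss achievable in polynomial time, as a fraction of the total normalized cost. Our optimality statements assume NP ⊄ BPP. For submodular diffusion models with a value oracle, in which a non-seed is activated with probability at most $\rho$, the optimal loss is exactly $\rho^2$. For the triggering model with expected triggering set size at most $\lambda$, it is $(1/4+o(1))\lambda^3$ as $\lambda\to0$. The lower bound with constant $1/4$ uses the recently announced proof of the Unique Games Conjecture. The exponent $3$ is optimal without it, already under the Linear Threshold model. Under the Independent Cascade model we achieve loss $O(\lambda^4)$, whereas the earlier heuristics can lose $\lambda^2/8$. Deciding whether any profit can be made in that model is nevertheless NP-hard for every fixed $\lambda>0$.

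## I. Introduction

In viral marketing, selected users are seeded with an advertisement, which then spreads along social connections. The provider hosting the campaign collects a commission for each user reached and bears the cost of the traffic that user generates. Tang, Tang and Yuan [1] formulated the resulting seed selection problem, whose objective is a difference of two submodular functions. Their framework prunes the search space, runs a greedy or modular-modular heuristic, and evaluates the output against an upper bound computed for the given instance.

How far can this framework be improved? The use of heuristics in [1] is justified by the inapproximability of arbitrary differences of submodular functions [2]. That result does not show that the functions arising from diffusion are hard. They are special, because a valuable user can always be seeded directly. With deterministic propagation, for example, the problem is maximum-weight closure and is solved by a minimum cut [3].

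We answer the question in terms of the strength of influence. Let $C$ be the total cost after the normalization of [1]. An algorithm has *loss* $\alpha$ if its profit is within $\alpha C$ of the optimum. Let $\rho$ bound the probability that a non-seed is activated, and let $\lambda$ bound the total probability on the edges entering a node. Table I lists our results.

**Table I. Achievable losses and NP-hard gaps.** The first row holds for $0<\rho\le1$, and its algorithm uses a value oracle. The other rows assume $\lambda\le1/10$.

| Diffusion model | Achievable loss | NP-hard gap |
|---|---|---|
| General submodular | $\rho^2$ | $\rho^2-\varepsilon$ |
| Triggering | $\lambda^3/4+45\lambda^4$ | $(1/4-o(1))\lambda^3$ as $\lambda\to0$, using [17] |
| Linear Threshold (LT) | $\lambda^3/4+45\lambda^4$ | $\Omega(\lambda^3)$ |
| Independent Cascade (IC) | $45\lambda^4$ | $\lambda^{O(1/\lambda)}$ |

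The second row is the main result. Up to third order in $\lambda$, the only obstacle to optimization is that a user cannot be activated by influence that has already passed through that user. We remove this effect by modifying reverse reachable sets, which changes activation probabilities by at most $\lambda^3/4$. We then show that the modified problem is approximately a linear program, and that the price $\lambda^3/4$ is asymptotically unavoidable. For the IC model our bounds do not match.

Section II discusses earlier work and Section III sets up the problem. Section IV gives the algorithms, Section V gives the lower bounds, and Section VI concludes. All proofs are in the appendix.

## II. Related Work

**Influence Maximization.** Kempe et al. [4] introduced the triggering model as a common generalization of the IC and LT models. Reverse reachable sets are due to Borgs et al. [5]. Cao et al. [6] use a weak-propagation expansion with second-order error for a different, causal objective.

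**Profit Maximization.** From the advertiser's side, costs are attached to seeds and the profit remains submodular [7], [8]. The provider's problem was introduced in [1]. We know of no published hardness proof for it under a specific diffusion model.

**Submodular Optimization.** Iyer and Bilmes [2] give heuristics, hardness results and instance-dependent additive bounds for differences of submodular functions. Our first algorithm replaces one of the functions by a modular lower bound, as in [9]. Optimal guarantees for nearly modular or nearly submodular objectives are known in the value oracle model [10], [11]. Those results use other parameters, and their lower bounds do not come from explicit networks.

Our second algorithm adapts the level-set rounding of the Lovász extension [12], using a recursion of the adaptive greedy type [13]. Its analysis exchanges random choices between two independent samples, a standard device in percolation. The resulting inequality is similar in form to those conjectured by Kozma and Nitzan [14] for undirected percolation.

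**Hardness of Approximation.** The stars in the proof of Theorem 3 follow Feige's multi-prover construction [21]. Lemma 4 is a variant of the balanced separator hardness of Khot and Vishnoi [18], proved by the method of [19], [20]. Our contribution there is the reduction from that lemma to profit maximization.

## III. Problem Formulation

### A. Preliminaries

Let $V$ be a set of $n$ users, and let $x_v(S)$ be the probability that the seed set $S$ activates $v$. A diffusion model is *submodular* if each $x_v$ is monotone and submodular, $x_v(\emptyset)=0$, and $x_v(S)=1$ for $v\in S$. Its *susceptibility* is at most $\rho$ if $x_v(S)\le\rho$ whenever $v\notin S$.

In the *triggering model*, every node $v$ independently draws a set $N_v\subseteq V\setminus\{v\}$ and becomes active once a member of $N_v$ is active. The *reverse reachable (RR) set* $R(v)$ is the smallest set that contains $v$ and contains $N_u$ for each of its members $u$. Thus
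$$x_v(S)=\Pr[R(v)\cap S\ne\emptyset].$$
The *in-weight* is at most $\lambda$ if $\mathbb E|N_v|\le\lambda$ for all $v$. This implies susceptibility at most $\lambda$.

In the LT model $|N_v|\le1$. In the IC model nodes join $N_v$ independently. IC instances are given by edge probabilities, and other instances by explicit lists of sets and their probabilities. The *one-round triggering model* stops diffusion after one step, so $R(v)$ is replaced by $\{v\}\cup N_v$. All these models are submodular. All inputs and parameters are rational.

### B. The Additive Approximation Problem

Node $v$ has benefit $b(v)$, cost $c(v)$ and net weight $w(v)=b(v)-c(v)$. The goal is to maximize
$$\phi(S)=\sum_{v\in V}w(v)x_v(S)$$
over all $S\subseteq V$. We write OPT for the maximum. As in [1], the normalized weights are $\bar b(v)=\max\{0,w(v)\}$ and $\bar c(v)=\max\{0,-w(v)\}$. We extend them to sets by summation and put $C=\bar c(V)$.

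**Definition 1.** An algorithm has *loss* $\alpha$ if, with probability at least $2/3$, it returns $S$ with $\phi(S)\ge\mathrm{OPT}-\alpha C$. A *gap of $\alpha$ is NP-hard* if, given an instance and a number $t$, it is NP-hard to distinguish $\mathrm{OPT}\ge t+\alpha C$ from $\mathrm{OPT}\le t$.

Our gap instances have $\bar b(V)=O(C)$, so simulation estimates profits to within any fixed fraction of $C$. A hard gap of $\alpha$ therefore rules out every smaller loss in polynomial time, unless NP ⊆ BPP.

**Example 1.** Let $p=\lambda/2$. Under the IC model, let $u$ and $u'$ each point to $v$ with probability $p$. Give $v$ cost $1$, and give $u$ and $u'$ benefit $p-p^2/4$ each. Then
$$\phi(\{u\})=\phi(\{u'\})=-p^2/4,\qquad \phi(\{u,u'\})=p^2/2.$$
The pruning of [1] excludes $v$ and leaves $u,u'$ undecided. The greedy and modular-modular heuristics start from $\emptyset$, charge each of $u,u'$ a marginal cost of $p$, and stop. Their loss is $\lambda^2/8$.

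If instead $N_v=\{u,u'\}$ with probability $p$ and is otherwise empty, and the two benefits are $3p/4$, the heuristics again return $\emptyset$. Their loss is then $\lambda/4$.

## IV. Algorithms

### A. General Submodular Models

The first algorithm counts the benefit of the seeds only. Let
$$\psi(S)=\bar b(S)-\sum_v\bar c(v)x_v(S).$$
Since $-\psi$ is submodular, $\psi$ can be maximized in polynomial time given a value oracle for the functions $x_v$ [15].

**Theorem 1.** In a submodular model with susceptibility at most $\rho$, every maximizer $S^o$ of $\psi$ satisfies $\phi(S^o)\ge\mathrm{OPT}-\rho^2C$.

### B. Augmented RR Sets

For the rest of this section, consider a triggering model with in-weight at most $\lambda\le1/10$. We let the root of an RR set draw again if the reverse search returns to it in two steps.

**Definition 2.** Let $N'_v$ be an independent copy of $N_v$. The *augmented RR set* $\tilde R(v)$ is $R(v)\cup N'_v$ if some $u\in N_v$ has $v\in N_u$, and is $R(v)$ otherwise. For IC instances we omit the augmentation and set $\tilde R(v)=R(v)$. In both cases $\tilde x_v(S)=\Pr[\tilde R(v)\cap S\ne\emptyset]$.

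**Lemma 1.** For all $v$ and $S$,
$$\Pr[\tilde R(v)\ne R(v)]\le\lambda^3\qquad\text{and}\qquad 0\le\tilde x_v(S)-x_v(S)\le\lambda^3/4.$$

**Example 2.** Take a hub $h$ and a set $B$ of leaves. With probability $\lambda$, the hub draws one uniformly random leaf. Each leaf draws $\{h\}$ with probability $\lambda$. Otherwise the draws are empty.

Suppose that a fraction $y$ of the leaves is seeded and $h$ is not. Then $x_h=\lambda y$, and each unseeded leaf has $x_u=\lambda^2y$. Hence
$$\frac{\lambda}{|B|}\sum_{u\in B}x_u-x_h=\lambda^3y(1-y).\tag{1}$$
The left side is a profit function, and it rewards seeding half of the leaves. Augmentation raises $x_h$ by exactly $\lambda^3y(1-y)$, which cancels the reward.

Now fix an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $V$, and let $\min X$ be the first node of $X$ in this ordering. Define
$$M^\pi_{vj}=\Pr[\min\tilde R(v)=j].$$
If $1\ge s_{\pi_1}\ge\dots\ge s_{\pi_n}\ge0$, then $M^\pi s$ is the expectation of $\tilde x(\{v:s_v\ge\tau\})$ for uniform $\tau\in[0,1]$. The next lemma says that solving for $s$ never produces a substantially negative last coordinate.

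**Lemma 2.** For every ordering $\pi$ and every $S\subseteq V$, the matrix $M^\pi$ is invertible and
$$\big((M^\pi)^{-1}\tilde x(S)\big)_{\pi_n}\ge-30\lambda^4.$$

### C. The Round-or-Cut Algorithm

Sample $O(\lambda^{-8}n\log(n+1))$ copies of $\tilde R(v)$ for each $v$. Let $\hat x$ and $\hat M^\pi$ be the empirical versions of $\tilde x$ and $M^\pi$, and let $\hat\phi(S)=w\cdot\hat x(S)$. Given a candidate vector of activation probabilities, Algorithm 1 either rounds it to a seed set or separates it from all vectors $\hat x(S)$.

**Algorithm 1: RoundOrCut** (input $y\in[0,1]^V$)

1. Set $P_0=\emptyset$.
2. For $i=1,\dots,n$, compute for each $v\notin P_{i-1}$
$$r_i(v)=\frac{y_v-\sum_{j<i}s_{\pi_j}\big(\hat x_v(P_j)-\hat x_v(P_{j-1})\big)}{1-\hat x_v(P_{i-1})}.$$
Let $\pi_i$ maximize $r_i$. Set $s_{\pi_i}=r_i(\pi_i)$ and $P_i=P_{i-1}\cup\{\pi_i\}$.
3. If $s_{\pi_n}<-40\lambda^4$, return the violated inequality $\big((\hat M^\pi)^{-1}y\big)_{\pi_n}\ge-40\lambda^4$.
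4. Otherwise return the set among $P_0,\dots,P_n$ with the largest $\hat\phi$.

The full algorithm runs the ellipsoid method with this subroutine and bisects on the target value of $w\cdot y$.

**Theorem 2.** For in-weight at most $\lambda\le1/10$, this algorithm runs in time polynomial in the input size and $1/\lambda$. It has loss $\lambda^3/4+45\lambda^4$ under the triggering model, and loss $45\lambda^4$ under the IC model.

## V. Hardness Analysis

### A. Matching Lower Bounds

The framework of [1] is designed for arbitrary submodular models. In that generality Theorem 1 is optimal for every $\rho$.

**Theorem 3.** Fix $\rho\in(0,1]$ and $\varepsilon\in(0,\rho^2)$. A gap of $\rho^2-\varepsilon$ is NP-hard in the one-round triggering model with susceptibility at most $\rho$.

For the ordinary triggering model, we use (1) to reward splitting each of many blocks in half. Triggering sets of size two penalize separating specified pairs, and they add only $O(\lambda^2)$ to $C$. This reduction starts from the Unique Games Conjecture [16], whose proof appears in the preprint [17]. Only Theorem 4 and the triggering part of Corollary 1 depend on it.

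**Theorem 4.** Assume the Unique Games Conjecture. For every $\varepsilon\in(0,1/4)$ there is $\lambda_0>0$ such that, for every fixed $\lambda\in(0,\lambda_0]$, a gap of $(1/4-\varepsilon)\lambda^3$ is NP-hard in the triggering model with in-weight at most $\lambda$. Triggering sets of size at most two suffice.

### B. The LT and IC Models

**Theorem 5.** There is an absolute constant $c>0$ such that, for every fixed $\lambda\in(0,1]$, a gap of $c\lambda^3$ is NP-hard in the LT model with in-weight at most $\lambda$.

By Theorem 2, a cubic gap cannot be expected under the IC model. Hardness still arises from feedback along paths of length $\Theta(1/\lambda)$.

**Theorem 6.** Fix $\lambda\in(0,1/10]$. In the IC model with in-weight at most $\lambda$, a gap of $c(\lambda/2)^{8/\lambda+4}$ is NP-hard, where $c>0$ is an absolute constant. It is also NP-hard to decide whether $\mathrm{OPT}>0$.

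Since $\phi(\emptyset)=0$, the last assertion establishes for the IC model itself the multiplicative inapproximability invoked in [1].

### C. Discussions

**Corollary 1.** Assume NP ⊄ BPP. The infimum of the losses achievable in polynomial time is:

- $\rho^2$ for submodular models with a value oracle;
- $(1/4+o(1))\lambda^3$ as $\lambda\to0$ for the triggering model, given the Unique Games Conjecture;
- $\Theta(\lambda^3)$ as $\lambda\to0$ for the LT model.

**Upper Bounds on the Optimum:** The gaps also limit certificates such as those in [1]. If a gap of $\alpha$ is NP-hard, then no polynomial-time computable upper bound is always less than $\mathrm{OPT}+\alpha C$, unless P = NP.

**Scope:** Theorem 2 concerns weak influence, whereas the experiments in [1] use in-weight $1$. Its algorithm is meant to locate the threshold, and we do not claim that it scales to large networks.

## VI. Conclusion

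Under the stated complexity assumptions, the best additive loss for the provider's problem is $\rho^2$ for general submodular diffusion and asymptotically $\lambda^3/4$ for the triggering model. The LT model has the same exponent, while the IC model permits a smaller loss when $\lambda$ is small. We have not determined the leading constant for the LT model. We also leave open whether the IC model admits loss $O(\lambda^k)$ for every $k$.

## Appendix

Throughout, $S^*$ is an optimal seed set and $V^+=\{v:w(v)>0\}$. The norm $\|\cdot\|$ is the maximum norm or its induced matrix norm.

### A. Proofs for Section IV

**Proof of Theorem 1.** We have $\phi\ge\psi$ and $\psi(V^+)\ge\bar b(V)-\rho C$. The expected normalized benefit of $S^*$ is at most $(1-\rho)\bar b(S^*)+\rho\bar b(V)$. Since costs are nonnegative, $\phi(S^*)\le(1-\rho)\psi(S^*)+\rho\bar b(V)$. Therefore
$$\phi(S^o)\ge\psi(S^o)\ge(1-\rho)\psi(S^*)+\rho\psi(V^+)\ge\phi(S^*)-\rho^2C.\qquad\blacksquare$$

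**Proof of Lemma 1.** Every draw is nonempty with probability at most $\lambda$. The two sets differ only if some $u\in N_v$ has $N_u\ne\emptyset$ and also $N'_v\ne\emptyset$. This has probability at most $\lambda^3$.

Let $q=\Pr[N_v\cap S\ne\emptyset]$, so that $\mathbb E[|N_v|;\,N_v\cap S=\emptyset]\le\lambda-q$. If $\tilde R(v)$ meets $S$ and $R(v)$ does not, then $N_v$ misses $S$, some $u\in N_v$ has $N_u\neq\emptyset$, and $N'_v$ meets $S$. This has probability at most $(\lambda-q)\lambda q\le\lambda^3/4$. ∎

**Proof of Lemma 2.** Write $M=M^\pi$ and $z=\pi_n$. The matrix $M$ is stochastic with diagonal entries at least $1-\lambda$. It is therefore within $2\lambda$ of the identity, and $\|M^{-1}\|\le2$.

Call a set $X$ *inverted* if it meets $S$ but $\min X\notin S$, and let $I(X)$ be the indicator of this property. Singletons are not inverted. Moreover,
$$X\subseteq X'\text{ and }\min X=\min X'\quad\Longrightarrow\quad I(X)\le I(X').\tag{2}$$

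Let $d=M^{-1}\tilde x(S)-\mathbf 1_S$. Then $(Md)_v=\mathbb E\,I(\tilde R(v))\in[0,\lambda]$, so $\|d\|\le2\lambda$. The function $g(X)=I(X)-d_{\min X}$ satisfies
$$\mathbb E\,g(\tilde R(v))=0\quad\text{for every }v.\tag{3}$$
Put $Z=\tilde R(z)$. Taking $v=z$ gives
$$d_z\Pr[N_z=\emptyset]=\mathbb E[g(Z);\,N_z\ne\emptyset].\tag{4}$$
We show that the right side is at least $-24\lambda^4$. This suffices because $\Pr[N_z=\emptyset]\ge0.9$.

*Step 1: A comparison set.* Take two independent families of draws, $(N_u)$ and $(N'_u)$. All events below are restricted to $N_z\ne\emptyset$.

Start with $X=\{z\}\cup N_z$ and regard $z$ as opened. While $X$ has an unopened node other than $\min X$, open the first such node $u$ and add $N_u$ to $X$. An opened node never becomes the minimum. So at the end, $m=\min X$ is the only unopened node of $X$.

Let $Y$ be the RR set of $m$ generated with $N'_u$ for $u\in X\setminus\{m\}$ and with $N_u$ for all other $u$. None of these draws has been inspected. Given the exploration, $Y$ thus has the law of $R(m)$. By (3) and Lemma 1, the conditional expectation of $g(Y)$ has absolute value at most $2\lambda^3$.

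Define two events:

- $\mathcal D$: some $u\in Y\cap(X\setminus\{m\})$ has $N'_u\ne\emptyset$.
- $\mathcal A$: $Z\ne R(z)$.

If neither occurs, then $Z=X\cup Y$ and $\min Z=\min Y$. The event $\mathcal D$ requires that, in generating $Y$, some member of $N_m$ has a nonempty draw. Its probability given the exploration is therefore at most $\lambda^2$. With Lemma 1, this gives $\Pr[\mathcal D\cup\mathcal A]\le2\lambda^3$.

Call an outcome a *gain* if $I(Z)=1$ and $I(Y)=0$, and a *deficit* if $I(Z)=0$ and $I(Y)=1$. We have
$$g(Z)=g(Y)+\big(I(Z)-I(Y)\big)+\big(d_{\min Y}-d_{\min Z}\big).$$
On $N_z\ne\emptyset$, the first term contributes at least $-2\lambda^4$ in expectation, and the last at least $-4\lambda\cdot2\lambda^3$. Hence
$$\mathbb E[g(Z);\,N_z\ne\emptyset]\ge\Pr[\text{gain}]-\Pr[\text{deficit}]-10\lambda^4.\tag{5}$$

*Step 2: Almost all deficits are simple.* Condition on $N_z=N$, and put $k=|N|$ and $a=\min N$. For each of the $k$ nodes $u\in(N\cup\{z\})\setminus\{a\}$, define
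$$\mathcal J_u=\{u\in N_a,\ N'_u\ne\emptyset\},\qquad W_u=\{z\}\cup N\cup N_a\cup N'_u.$$
An outcome is *$u$-simple* if $\mathcal J_u$ occurs and the only nonempty draws among $N_v,N'_v$ with $v\in W_u$ are $N_z$, $N_a$ and $N'_u$. We discard three kinds of deficit.

(i) Some $v\in N\setminus\{a\}$ has $N_v\ne\emptyset$. This event is determined by the exploration and has probability at most $k\lambda$. A deficit requires $N_m\ne\emptyset$ and, by (2), either $\mathcal D$ or $\mathcal A$. Since $\mathcal A$ requires $N'_z\ne\emptyset$, a deficit has probability at most $2\lambda^2$ given the exploration. This case contributes at most $2k\lambda^3$.

Outside case (i), $X=N\cup\{z\}$ and $m=a$. Then $\mathcal A$ forces $z\in N_a$ and $N'_z\ne\emptyset$, so every deficit lies in $\mathcal D$. Let $Y^0$ be generated like $Y$, but with all primed draws replaced by $\emptyset$. On $\mathcal D$, some $u\in Y^0\cap(X\setminus\{a\})$ has $N'_u\ne\emptyset$.

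(ii) Some such $u$ lies outside $N_a$. Counting simple paths gives
$$\mathbb E\big|Y^0\setminus(\{a\}\cup N_a)\big|\le\sum_{j\ge2}\lambda^j\le2\lambda^2.$$
The primed draws are independent of $Y^0$, so this case contributes at most $2\lambda^3$.

(iii) Some $\mathcal J_u$ occurs but the outcome is not $u$-simple. By a union bound over the remaining draws, this has probability at most
$$2\lambda\sum_u\mathbb E[|W_u|;\mathcal J_u]\le2\lambda\big((k+1)\lambda^2+k\lambda^2+\lambda^2\big).$$
The three terms account for $N\cup\{z\}$, $N_a$ and $N'_u$. The first and third use $\sum_u\Pr[u\in N_a]\le\lambda$.

The three cases total at most $12k\lambda^3$, and every other deficit is simple. Since $\mathbb E|N_z|\le\lambda$, the deficits that are not simple have probability at most $12\lambda^4$.

*Step 3: Mapping simple deficits to gains.* In a $u$-simple deficit,
$$Y=\{a\}\cup N_a\cup N'_u,\qquad R(z)=\{z\}\cup N\cup N_a.$$
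Put $W=W_u$. Since $Y$ is inverted, (2) shows that $W$ is inverted. If $u=z$ and augmentation is used, then $Z=W$, contradicting $I(Z)=0$. In all remaining cases $Z=R(z)$, so by (2) the set $\{a\}\cup N_a$ is not inverted.

Suppose $u\ne z$, and exchange $N_u$ with $N'_u$. The new outcome has the same probability, and in it $Z=W$. If no node of the new $N_u$ precedes $a$, the exploration ends with $m=a$ and $Y=\{a\}\cup N_a$. Otherwise it ends at a node $m\in W$ preceding $a$. That node has an empty draw, so $Y=\{m\}$. In both cases the new outcome is a gain. Exactly two members of $N_z$, namely $a$ and $u$, now have nonempty unprimed draws. Hence $u$ can be recovered, and the map is injective.

The case $u=z$ remains only under the IC model. There $\Pr[|N_z|\ge2]\le\lambda^2$. After discarding probability at most $2\lambda^4$, we may assume $N_z=\{a\}$ and $N'_z=\{a'\}$. Here $a'\ne a$, because $Y$ is inverted and $\{a\}\cup N_a$ is not.

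Exchange the two coins of the edge from $a'$ to $z$. This preserves probability and gives $N_z=\{a,a'\}$, $N'_z=\emptyset$ and $Z=W$. If $a$ precedes $a'$, then $Y=\{a\}\cup N_a$. Otherwise $Y$ is a singleton. So the new outcome is a gain. Now $a$ is the only member of $N_z$ with a nonempty unprimed draw. This map is therefore injective, and its image is disjoint from that of the first map.

It follows that $\Pr[\text{deficit}]\le\Pr[\text{gain}]+14\lambda^4$. With (4) and (5), this proves the lemma. ∎

**Lemma 3.** Suppose $\hat x_v(S)<1$ whenever $v\notin S$. Then Algorithm 1 computes $s=(\hat M^\pi)^{-1}y$. If it returns a set $P$, then $\hat\phi(P)\ge w\cdot y-40\lambda^4C$.

*Proof.* We have $\hat M^\pi_{v\pi_j}=\hat x_v(P_j)-\hat x_v(P_{j-1})$. This matrix is triangular with positive diagonal, and the definition of $s_{\pi_i}$ is row $\pi_i$ of the equation $\hat M^\pi s=y$. For $v\notin P_i$,
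$$\big(1-\hat x_v(P_{i-1})\big)r_i(v)=\hat M^\pi_{v\pi_i}s_{\pi_i}+\big(1-\hat x_v(P_i)\big)r_{i+1}(v).$$
So $r_i(v)$ is a convex combination of $s_{\pi_i}$ and $r_{i+1}(v)$, with positive weight on the latter. As $r_i(v)\le s_{\pi_i}$, we get $r_{i+1}(v)\le s_{\pi_i}$. Hence $1\ge s_{\pi_1}\ge\dots\ge s_{\pi_n}$.

Suppose $s_{\pi_n}\ge-40\lambda^4$, and let $s^+$ be the positive part of $s$. Summation by parts shows that $\hat M^\pi s^+$ is a convex combination of $\hat x(P_0),\dots,\hat x(P_n)$. Since $\hat M^\pi$ is stochastic, each coordinate of $\hat M^\pi s^+-y$ lies in $[0,40\lambda^4]$. Thus $w\cdot\hat M^\pi s^+\ge w\cdot y-40\lambda^4C$, and the best prefix does at least as well. ∎

**Proof of Theorem 2.** If $C=0$, return $V$. Otherwise let $\delta=\lambda^4$.

*Sampling.* Consider the events "$\tilde R(v)$ meets $J$" and "the first node of $\tilde R(v)$ under $\pi$ lies in $J$", over all $v$, $\pi$ and $J\subseteq V$. There are at most $n2^n(1+n!)$ of them. By Hoeffding's inequality, with probability at least $2/3$ all their empirical frequencies are accurate to within $\delta$. Assume this holds.

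Then $\|\hat M^\pi-M^\pi\|\le2\delta$ and $\|(\hat M^\pi)^{-1}\|\le2$. Also $\hat x_v(S)\le2\lambda$ for $v\notin S$, so Lemma 3 applies. The vector $s=(M^\pi)^{-1}\tilde x(S)$ has norm at most $2$, and therefore
$$\|(\hat M^\pi)^{-1}\hat x(S)-s\|\le2\,\|\hat x(S)-\tilde x(S)+(M^\pi-\hat M^\pi)s\|\le10\delta.$$
By Lemma 2, every $\hat x(S)$ belongs to
$$Q=\big\{y\in[0,1]^V:\big((\hat M^\pi)^{-1}y\big)_{\pi_n}\ge-40\lambda^4\text{ for all }\pi\big\}.$$

*Optimization.* For a target $t$, run the ellipsoid method on $Q\cap\{y:w\cdot y\ge t\}$. At each query, check the box and target constraints, and then call Algorithm 1. Stop if it returns a set. All inequalities have polynomial encoding length. So after polynomially many queries, we obtain either a set or a proof that the polytope is empty [15].

Emptiness implies $t>\max_S\hat\phi(S)$. Bisecting on $[0,\bar b(V)]$ to precision $\lambda^4C$ and applying Lemma 3 gives a set $S^o$ with
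$$\hat\phi(S^o)\ge\max_S\hat\phi(S)-41\lambda^4C.\tag{6}$$

*The true profit.* Adding $V^+$ to a set $S$ increases both $\phi$ and $\hat\phi$ by at least $(1-2\lambda)\bar b(V\setminus S)-2\lambda C$. By the optimality of $S^*$ and by (6), both $\bar b(V\setminus S^*)$ and $\bar b(V\setminus S^o)$ are at most $3\lambda C$.

Let $\eta=0$ under the IC model and $\eta=\lambda^3/4$ otherwise. The difference $\hat x_v(S)-x_v(S)$ is zero for $v\in S$, and lies in $[-\delta,\eta+\delta]$ for $v\notin S$. Hence
$$\hat\phi(S^*)\ge\phi(S^*)-3\lambda\delta C-(\eta+\delta)C,$$
$$\phi(S^o)\ge\hat\phi(S^o)-3\lambda(\eta+\delta)C-\delta C.$$
With (6), the loss is at most $\eta+43\lambda^4+6\lambda^5+3\lambda\eta\le\eta+45\lambda^4$. ∎

### B. Proofs for Section V

A *projection game* is a bipartite multigraph between *centers* and *outer vertices*, with a map $f_e:[L]\to[L]$ on each edge. A labeling satisfies $e$ if $f_e$ sends the label of its outer vertex to the label of its center. The *value* is the largest fraction of edges that a labeling satisfies. A *random center* is the center of a uniformly random edge, and $\nu(v)$ is the fraction of edges at the outer vertex $v$. We use four known results.

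**(F1)** [22], [23] For every $\sigma>0$ there is $L$ such that it is NP-hard to distinguish value $1$ from value at most $\sigma$.

**(F2)** (Unique Games [16], [17]) For every $\sigma\in(0,1/2)$ there is $L$ such that, with all $f_e$ bijective, it is NP-hard to distinguish value at least $1-\sigma$ from value at most $\sigma$.

**(F3)** (Majority Is Stablest [20]) For $r\in[0,1)$ and $\zeta>0$ there are $\tau>0$ and $D$ with the following property. If all degree-at-most-$D$ influences of $F:\{0,1\}^L\to[0,1]$ are at most $\tau$, then $\mathrm{Stab}_r(F)\le\Gamma_r(\mathbb EF)+\zeta$. Here $\mathrm{Stab}_r(F)=\mathbb E[F(\xi)F(\xi')]$ for $r$-correlated uniform strings. The quantity $\Gamma_r(\mu)$ is the probability that two $r$-correlated standard Gaussians both lie below their $\mu$-quantile.

**(F4)** [22], [24] There is a rational $\gamma\in(0,1)$ such that, given a cubic graph with $m$ edges and a number $t$, it is NP-hard to distinguish maximum cut at least $t+\gamma m$ from at most $t$. The same holds for the independence number.

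In the constructions below, a draw is empty with whatever probability is not otherwise assigned.

**Proof of Theorem 3.** Let $\eta=\varepsilon/4$ and $k=\lceil1/\eta\rceil$. Choose an integer $T$ with $(1-\eta)^T\le\eta$. Take a game from (F1) with $\sigma=\eta/(kT)^2$. A random *star* consists of a random center and $k$ independent uniform edges $e_1,\dots,e_k$ at it. Denote their outer vertices by $v_1,\dots,v_k$.

For each star, create a group with one node for every tuple $(\ell_1,\dots,\ell_k)$ such that all $f_{e_i}(\ell_i)$ are equal. This node *carries* the label $\ell_i$ at $v_i$. The nodes of a nonempty group share equally a benefit of $\rho$ times the probability of the star. Each draws the rest of its group with probability $\rho$.

For each outer vertex $v$ and each $A\subseteq[L]$, create a node of cost $\nu(v)\eta^{|A|}(1-\eta)^{L-|A|}$. With probability $\rho$, it draws all nodes that carry a label of $A$ at $v$. The instance has polynomial size, susceptibility at most $\rho$, and $C=1$.

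If the game is satisfiable, seed in each group the tuple given by a satisfying labeling. The benefit is at least $\rho^2$ and the cost is at most $\rho\eta$. So $\mathrm{OPT}\ge\rho^2-\eta$.

Now suppose the value is at most $\sigma$, and fix $S$. Let $h$ be the probability that the group of a random star meets $S$. The benefit is at most $\rho h$.

The *list* of $v$ consists of the labels carried at $v$ by seeds. Call $v$ *heavy* if its list has more than $T$ labels, and *light* otherwise. Let $q$ be the $\nu$-measure of the heavy vertices. The cost is at least $\rho q(1-\eta)\ge\rho(q-\eta)$.

Two independent edges at a random center lead to light vertices with intersecting projected lists with probability at most $T^2\sigma$. To see this, label each outer vertex uniformly from its list. Label each center by choosing a random incident edge and projecting an independent uniform label from its outer vertex's list. Use arbitrary labels for empty lists. The expected value of this labeling is at least the stated probability divided by $T^2$.

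If a group meets $S$, the projected lists at its $k$ positions have a common label. So stars whose groups meet $S$ and that have two light positions have probability at most $k^2T^2\sigma=\eta$. Each position has law $\nu$, and thus
$$q\ge(1-1/k)(h-\eta)\ge h-2\eta.$$
Therefore $\phi(S)\le3\eta$, and the gap is at least $\rho^2-4\eta$. ∎

For the next lemma, an instance consists of a set partitioned into blocks, a distribution on the blocks, and a distribution on pairs of elements. For a subset $S$, let $y_B=|S\cap B|/|B|$. Let $\mathrm{cut}(S)$ be the probability that exactly one element of a random pair lies in $S$.

**Lemma 4** (cf. [18], [19]). Assume (F2). For every $\eta\in(0,1)$ there is $K$ such that it is NP-hard to distinguish:

- *Yes:* some $S$ has $y_B=1/2$ for all $B$ and $K\,\mathrm{cut}(S)\le\eta$.
- *No:* every $S$ has $\mathbb E_B[4y_B(1-y_B)]\le\eta+K\,\mathrm{cut}(S)$.

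*Proof.* Let $r=1-2\kappa$ with $0<\kappa\le1/2$, and let $t$ be the Gaussian $\mu$-quantile. The derivative of $\Gamma_r(\mu)$ in $r$ is the bivariate normal density at $(t,t)$. So for $\mu\in[\eta/8,1-\eta/8]$,
$$\mu-\Gamma_r(\mu)=\int_r^1\frac{e^{-t^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\ge c\sqrt\kappa,$$
where $c>0$ depends only on $\eta$. Put $K=\lceil1/(c\sqrt\kappa)\rceil$, and fix a rational $\kappa$ so small that $3K\kappa\le\eta$. Take $\tau,D$ from (F3) with $\zeta=c\sqrt\kappa/2$. Take a game from (F2) with $\sigma\le\min\{\kappa,\eta\tau^2/(8D)\}$.

Each outer vertex $v$ has the block $\{v\}\times\{0,1\}^L$, with probability $\nu(v)$. For a string $\xi$ and an edge $e$, let $\xi^e_\ell=\xi_{f_e(\ell)}$. To sample a pair, choose a random center, two independent edges $e,e'$ at it with outer vertices $v,v'$, and $r$-correlated strings $\xi,\xi'$. Output $(v,\xi^e)$ and $(v',(\xi')^{e'})$.

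If a labeling $\ell$ has value at least $1-\sigma$, take $S=\{(v,\xi):\xi_{\ell(v)}=1\}$. It halves every block, and $\mathrm{cut}(S)\le\kappa+2\sigma\le3\kappa$.

Suppose the value is at most $\sigma$. Let $\chi_v$ be the indicator of $S$ on the block of $v$. For a center $u$, let $F_u(\xi)$ be the average of $\chi_v(\xi^e)$ over its edges $e=(u,v)$, and let $\mu_u=\mathbb EF_u$. Then
$$\mathrm{cut}(S)=2\,\mathbb E_u[\mu_u-\mathrm{Stab}_r(F_u)],$$
and each term is nonnegative.

Call $u$ *exceptional* if some coordinate $i$ has degree-at-most-$D$ influence above $\tau$ in $F_u$, and label $u$ by $i$. Influences are convex. So for at least a $\tau/2$ fraction of the edges at $u$, the coordinate $f_e^{-1}(i)$ has such influence at least $\tau/2$ in $\chi_v$. Each $\chi_v$ has at most $2D/\tau$ such coordinates. Labeling $v$ by a random one shows that exceptional centers have probability at most $4D\sigma/\tau^2\le\eta/2$.

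By (F3), every other center with $\mu_u\in[\eta/8,1-\eta/8]$ has $2(\mu_u-\mathrm{Stab}_r(F_u))\ge1/K$. Such centers have probability at most $K\,\mathrm{cut}(S)$. The remaining centers have $4\mu_u(1-\mu_u)\le\eta/2$. By concavity,
$$\mathbb E_B[4y_B(1-y_B)]\le\mathbb E_u[4\mu_u(1-\mu_u)]\le\eta+K\,\mathrm{cut}(S).\qquad\blacksquare$$

**Proof of Theorem 4.** Take an instance of Lemma 4, and let $\lambda\le1/2$. Make each block $B$ the set of leaves of a hub $h_B$, as in Example 2. For each pair $P=\{u,u'\}$ of distinct leaves, add a node $z_P$ that draws $P$ with probability $\lambda/2$. The in-weight is at most $\lambda$. Choose the weights so that
$$\phi=\sum_B\Pr[B]\Big(\frac{\lambda}{|B|}\sum_{u\in B}x_u-x_{h_B}\Big)+2K\lambda^2\sum_{P=\{u,u'\}}\Pr[P]\Big(\frac\lambda4(x_u+x_{u'})-x_{z_P}\Big).$$
Then $1\le C\le1+2K\lambda^2$.

By (1), the bracket of $B$ equals $\lambda^3y_B(1-y_B)$ if $h_B\notin S$. It is negative otherwise. If $z_P\notin S$, the bracket of $P$ equals
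$$-\frac\lambda4\Pr[\text{exactly one of }u,u'\text{ is active}].$$
This is at most $-\lambda/8$ when $S$ cuts $P$. If $z_P\in S$, the bracket is at most $\lambda/2-1\le-\lambda/8$. So in the No case, every $S$ satisfies
$$\phi(S)\le\frac{\lambda^3}{4}\Big(\mathbb E_B[4y_B(1-y_B)]-K\,\mathrm{cut}(S)\Big)\le\frac{\eta\lambda^3}{4}.$$

In the Yes case, seed the promised set of leaves. An unseeded leaf is active with probability at most $\lambda^2$. Hence
$$\phi(S)\ge\frac{\lambda^3}4-\frac{K\lambda^3}{2}\big(\mathrm{cut}(S)+2\lambda^2\big)\ge\frac{\lambda^3}{4}(1-2\eta-4K\lambda^2).$$
For small $\eta$ and $\lambda$, the gap is at least
$$\frac{\lambda^3}{4}\cdot\frac{1-3\eta-4K\lambda^2}{1+2K\lambda^2}.$$
Choosing first $\eta$ and then $\lambda_0$ small enough makes this at least $(1/4-\varepsilon)\lambda^3$. ∎

**Proof of Theorem 5.** Take a cubic graph with $m$ edges, and create a node for each vertex and each edge. An edge node selects each endpoint with probability $\lambda/2$ and has cost $1$. A vertex node selects each incident edge with probability $\lambda/3$ and has benefit $3\lambda/2$. Then $C=m$ and
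$$\phi=\sum_{e=\{u,v\}}\Big(\frac\lambda2(x_u+x_v)-x_e\Big).$$

If $e\in S$, its bracket is nonpositive. Suppose $e\notin S$. A node is active exactly when the walk that follows the selections from it reaches a seed. Let $x_u^-$ be the probability that the walk from $u$ reaches a seed without first visiting $e$. Then $x_e=\frac\lambda2(x_u^-+x_v^-)$.

The difference $x_u-x_u^-$ is the probability that the walk reaches its first seed after visiting $e$. The only such walk with two steps is $u,e,v$. It contributes $\lambda^2/6$ exactly when $u\notin S$ and $v\in S$. Longer walks contribute at most $\lambda^3$. So the bracket exceeds $\frac{\lambda^3}{12}\mathbf 1[S\text{ cuts }e]$ by an amount in $[0,\lambda^4]$. Consequently
$$0\le\mathrm{OPT}-\frac{\lambda^3}{12}\,\mathrm{maxcut}\le\lambda^4m.$$
For $\lambda\le\gamma/24$, (F4) gives a gap of $\gamma\lambda^3/24$. For general $\lambda\le1$, apply the construction with $\gamma\lambda/24$ in place of $\lambda$. ∎

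**Proof of Theorem 6.** Let $p=\lambda/2$ and $\ell=\lceil2/p\rceil$, so that $(1-p)^\ell<1/6$. Take a cubic graph $H$ with $m$ edges. Its vertices become nodes with no incoming edges.

For each edge $\{a,a'\}$ of $H$, add a gadget consisting of a node $z$, two paths
$$a\to u_1\to\dots\to u_\ell\to z,\qquad a'\to u'_1\to\dots\to u'_\ell\to z,$$
and edges from $z$ to every $u_i$ and $u'_i$. All edges have probability $p$, so the in-weight is at most $\lambda$. Give $z$ cost $1$, and give $u_\ell$ and $u'_\ell$ benefit $3p/4$ each. The other new nodes have weight zero.

Suppose $z\notin S$, and define the following probabilities.

- $\alpha$: a seed on the first path reaches $u_\ell$ along that path.
- $\alpha_0\le\alpha$: this happens, and $u_\ell$ is not reachable from $z$.
- $r\le p/(1-p)$: $u_\ell$ is reachable from $z$.

Define $\beta$ and $\beta_0$ likewise for the second path. If $u_\ell$ is not reached along its own path, it can be activated only after the other path activates $z$. By independence,
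$$x_z=p(\alpha+\beta)-p^2\alpha\beta,\qquad x_{u_\ell}=\alpha+p\beta(r+\alpha_0-\alpha),$$
and symmetrically for $u'_\ell$. The profit of the gadget is thus
$$-\kappa(\alpha+\beta)-\frac{p^2}{2}\alpha\beta+\frac{3p^2}{4}(\alpha_0\beta+\alpha\beta_0),\qquad\text{where }\ \kappa=\frac p4-\frac{3p^2r}{4}\in\Big[\frac p5,\frac p4\Big].$$

Add benefit $\kappa p^\ell$ to each of $a$ and $a'$, and count it toward this gadget. Put
$$\Delta=p^{2\ell+2}\Big(\frac12-\frac32(1-p)^\ell\Big)\in\Big[\frac{p^{2\ell+2}}4,\frac{p^{2\ell+2}}2\Big].$$
There are three cases.

1. No new node of the gadget is seeded. Then $\alpha=p^\ell\mathbf 1[a\in S]$ and $\alpha_0=(1-p)^\ell\alpha$, and likewise for $\beta$. The profit is $-\Delta$ if $a,a'\in S$, and $0$ otherwise.
2. Some $u_i$ or $u'_i$ is seeded, but $z$ is not. Then $\mu=\max\{\alpha,\beta\}\ge p^{\ell-1}$. The profit is at most $(-\kappa+p^2+2\kappa p)\mu\le-p^\ell/20\le-\Delta$.
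3. The node $z$ is seeded. The profit is at most $-1+3p/2+2\kappa p^\ell\le-\Delta$.

Finally, add benefit $\Delta$ to each vertex of $H$. Let $T=S\cap V(H)$, and let $e(T)$ count the edges inside $T$. Then
$$\phi(S)\le\Delta\big(|T|-e(T)\big),$$
with equality when $S=T$. So OPT is $\Delta$ times the independence number of $H$. Since $C=m$ and $2\ell+2\le8/\lambda+4$, (F4) gives the stated gap.

For the second assertion, take an integer $k\ge1$ and let $n_H=|V(H)|$. Add one more node, with an edge of probability $\lambda/n_H$ from every vertex of $H$. Choose its cost $c_0>0$ so that
$$f(j)=\Delta j-c_0\big(1-(1-\lambda/n_H)^j\big)$$
vanishes at $j=k$. The function $f$ is strictly convex and $f(0)=0$. So for $j\ge0$, we have $f(j)>0$ exactly when $j>k$.

Now $\mathrm{OPT}=\max_T\big(f(|T|)-\Delta e(T)\big)$. Removing an endpoint of an edge inside $T$ never decreases this expression, so the maximum is attained at an independent set. Hence $\mathrm{OPT}>0$ exactly when $H$ has an independent set of size greater than $k$. ∎

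**Proof of Corollary 1.** Combine Theorems 1 and 3, Theorems 2 and 4, and Theorems 2 and 5, respectively. For the first pair, note that $x_v(S)$ is computable in polynomial time in the one-round model, so the value oracle gives no extra power there. ∎
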